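\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Error Probabilities and Reliability Distributions of Max-log-map Detectors on Binary IIR Channels at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance of a max-log-map (MLM) detector on an intersymbol interference channel is customarily predicted from the minimum distance $d$. The classical proofs behind this prediction need finite memory, or a summable response without spectral nulls. We consider independent equiprobable binary symbols in white Gaussian noise, over \emph{any} channel with a bounded frequency response and $d>0$. As the noise level $\sigma$ tends to zero, the symbol error probability of the untruncated detector on long blocks is shown to be asymptotically equal to an explicit convergent series. In particular it equals $(K+o(1))Q(d/\sigma)$ for an explicit finite $K$, and no detector is asymptotically better. The result covers faster-than-Nyquist signaling with sinc pulses, and turns the Mazo limit into a statement about error probability.

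When the squared tail of the channel autocorrelation decays like a power, we also find the high-SNR joint reliability distribution of the $m$-truncated detector, including its exact tail around the decision threshold. Here $m$ is a sufficiently large power of the SNR and the boundary symbols are zero. If the absolute tail decays like a power, every longer window and every choice of boundary symbols is allowed.
\end{abstract}

\section{Introduction}

Detection over intersymbol interference (ISI) channels is usually analyzed through error events. For finite memory, Forney~\cite{Forney,ForneyLB} bounded the error probability of sequence detection above and below in terms of the minimum distance. Foschini~\cite{Foschini} proved that the upper bound converges at high signal-to-noise ratio (SNR), and Verd\'u~\cite{Verdu} tightened it. The \emph{max-log-map} (MLM) detector makes the same decisions as the sequence detector, and attaches a \emph{reliability} to each of them. Approximate reliability distributions appear in~\cite{Reggiani}. For finite memory, Lim and Kav\v{c}i\'c~\cite{LK} expressed the joint reliability distribution of the truncated detector as an expectation, which they evaluated by Monte-Carlo. They asked for an extension to \emph{infinite impulse response} (IIR) filters.

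For IIR channels even the error probability is only partly understood. There is no finite trellis, and the union bounds diverge at every SNR (see Subsection~\ref{ss:comments}). Wyner~\cite{Wyner} recovered the minimum-distance \emph{exponent} under conditions that include a summable response and a spectrum without zeros. Both conditions fail for Mazo's \emph{faster-than-Nyquist} signaling~\cite{Mazo}. Its minimum distance is undiminished up to about $25\%$ above the Nyquist rate~\cite{MazoLandau}, but we know of no proof that its error probability follows suit.

In this paper we find the exact high-SNR error probability for every channel with a bounded frequency response and positive minimum distance, under binary signaling in white Gaussian noise. The spectrum may vanish on whole intervals, and no decay rate is assumed. Under a power-law tail condition, and for suitable window lengths, we also find the high-SNR joint reliability distribution of the truncated MLM detector. This addresses the question of~\cite{LK} for real IIR filters at high SNR. The starting point is a counting inequality that takes the place of the trellis.

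\textbf{Notation}: Vectors and operators are set in bold, and $|\cdot|$ stands for the Euclidean norm of a vector or the size of a set. The Gaussian tail function is $Q$, and logarithms are natural. Integrals over frequency use the uniform probability measure on $[-\pi,\pi]$. We put $\beta=1/(2\sigma^2)$. All asymptotic statements refer to $\sigma\to0$ for a fixed channel, on which the constants may depend. Inequalities in the proofs are asserted for sufficiently large $\beta$.

\section{The MLM Algorithm for IIR Channels}

Independent equiprobable symbols $A_t\in\{-1,1\}$ are sent over the real channel
\[
Z_t=\sum_{i\in\mathbb{Z}}h_iA_{t-i}-W_t ,
\]
where the $W_t$ are independent zero-mean Gaussian variables of variance $\sigma^2$, independent of the input. We assume that the spectrum $S(\omega)=|\sum_k h_ke^{\mathrm{i}k\omega}|^2$ is bounded and not almost everywhere zero. After scaling $h$ and $\sigma$ together we may take $S\le1$.

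Let $r_k=\sum_ih_ih_{i+k}$, and let $\R$ be the operator with entries $r_{s-t}$. Then $0\preceq\R\preceq\mathbf{I}$ and $\sum_kr_k^2\le1$. Write
\[
\langle\ve,\vf\rangle=\ve^T\R\vf,\qquad \|\ve\|^2=\langle\ve,\ve\rangle .
\]
The matched filter outputs are $V_t=\sum_ih_iZ_{t+i}=\sum_sr_{t-s}A_s-N_t$. The series converge in mean square, and $\mathbf{N}$ is Gaussian with covariance $\sigma^2\R$.

The detector works on a finite interval $\cI$. A \emph{candidate} $\va$ has free symbols $a_s\in\{-1,1\}$ for $s\in\cI$, and prescribed \emph{boundary symbols} elsewhere. Its metric is
\begin{equation}\label{eq:metric}
2\sum_{s\in\cI}a_s\Big(V_s-\sum_{k\notin\cI}r_{s-k}a_k\Big)-\sum_{s,s'\in\cI}r_{s-s'}a_sa_{s'} .
\end{equation}
This is the negative squared Euclidean distance in Ungerboeck's form~\cite{Ung}, with the terms that do not involve the free symbols removed. We use two versions.
\begin{itemize}
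\item The \emph{$m$-truncated} detector decides on $A_t$ using $\cI=[t-m,t+m]$. For finite memory and all-ones boundary symbols, it is the detector of~\cite{LK}.
\item The \emph{untruncated} detector is used when only $A_1,\dots,A_n$ are sent, the other inputs being zero. It takes $\cI=[1,n]$ and zero boundary symbols. Its expected fraction of wrong decisions is denoted $P_n$.
\end{itemize}

\begin{defn}
A \emph{pattern} is a finitely supported sequence $\ve$ with entries in $\{-1,0,1\}$. Its nonzero positions are called \emph{spikes}, and their number is the \emph{weight} $w(\ve)$. A pattern is \emph{compatible} if $e_s\in\{0,A_s\}$ for all $s$. The \emph{minimum distance} is $d=\inf\|\ve\|$, taken over nonzero patterns.
\end{defn}

Candidates correspond to compatible patterns supported in $\cI$, through $a_s=A_s-2e_s$. The \emph{gain} of a candidate is one quarter of the amount by which its metric exceeds that of the correct candidate. By (\ref{eq:metric}), the gain equals
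\begin{equation}\label{eq:gain}
g(\ve)-\sum_{s\in\cI}e_s\sum_{k\notin\cI}r_{s-k}(A_k-a_k),\qquad\text{where } g(\ve)=\mathbf{N}^T\ve-\|\ve\|^2 .
\end{equation}
For the untruncated detector the gain is just $g(\ve)$.

Following~\cite{LK}, let $X_t$ and $Y_t$ be the largest gains subject to $e_t\ne0$ and $e_t=0$, respectively. The decision $B_t$ is wrong when $X_t>Y_t$, and ties have probability zero. The reliability is
\[
R_t=\frac{2}{\sigma^2}\,|X_t-Y_t| .
\]
Thus the law of $Y_t-X_t$ describes both the errors and the reliabilities.

\section{Key Observation and Main Results}

We first give the counting inequality, and then state the results derived from it.

\subsection{Key observation}

A pattern is compatible with probability $2^{-w(\ve)}$. A channel with a spectral gap has many heavy patterns of small energy, and we must show that their number does not outweigh this factor.

\begin{pro}[Key Observation]\label{pro:key}
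There is a $\kappa>0$ such that, for all sufficiently large $\theta$ and every finite $T\subset\mathbb{Z}$,
\[
\sum_{\ve}\exp\{-w(\ve)/10-\theta\|\ve\|^2\}\le\exp\{|T|e^{-\theta^\kappa}\},
\]
where the sum is over the patterns supported in $T$.
\end{pro}

\begin{proof}
Complete squares in the quadratic form $|\ve|^2/10+\theta\|\ve\|^2$ on $\mathbb{R}^T$, starting from the last coordinate. The form becomes
\[
\sum_{t\in T}\pi_t\Big(e_t+\sum_{s<t}c_{ts}e_s\Big)^2 .
\]
Here $\pi_t$ is the minimum of the form over real vectors with $e_t=1$ and $e_s=0$ for $s<t$. The Fourier transform of such a vector satisfies $\int\log|\hat e|\ge0$ by Jensen's formula. Jensen's inequality then gives
\[
\pi_t=\min\int(\tfrac1{10}+\theta S)|\hat e|^2\ \ge\ \pi_*:=\exp\int\log(\tfrac1{10}+\theta S).
\]
Choose $s_0>0$ so that $\{S\ge s_0\}$ has positive measure, and call this measure $2\kappa$. Then $\pi_*\ge\frac1{10}(10\theta s_0)^{2\kappa}$. By Poisson summation, for every real $x$,
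\[
\sum_{j\in\mathbb{Z}}e^{-\pi_*(j+x)^2}\le\sum_{j\in\mathbb{Z}}e^{-\pi_*j^2}\le1+3e^{-\pi_*}\le\exp\{e^{-\theta^\kappa}\}.
\]
Now sum over all $\ve\in\mathbb{Z}^T$, last coordinate first, and note that $w(\ve)=|\ve|^2$ for patterns.
\end{proof}

The factorization in this proof is the familiar one from minimum mean-square error decision feedback~\cite{Salz}. What matters here is that $T$ is arbitrary, and that each of its points costs less than any power of $1/\theta$.

\subsection{Error probability and joint reliability distribution: Main results}

Let $\cE_t$ be the set of patterns with $e_t\ne0$ and $\|\ve\|^2\le3d^2/2$. For time instants $\mathbf{t}=(t_1,\dots,t_k)$ define
\[
U_{\mathbf{t}}(x)=\sum_{\ve\in\cE_{t_1}\cap\dots\cap\cE_{t_k}}2^{-w(\ve)}\,Q\!\left(\frac{\|\ve\|^2-x}{\sigma\|\ve\|}\right).
\]
For a single time instant we write $U(x)$. Also put
\[
K=\sum_{\ve\in\cE_0:\ \|\ve\|=d}2^{-w(\ve)} .
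\]

\begin{thm}\label{thm:1}
Suppose that $S$ is bounded and $d>0$. Then the above series converge, and the following hold as $\sigma\to0$.
\begin{itemize}
\item[i)] The untruncated MLM detector satisfies $\sup_nP_n\le(1+o(1))U(0)$.
\item[ii)] Every detector has symbol error probability at least $(1-o(1))U(0)$. This holds at each time instant of an infinite transmission, and for the lower limit as $n\to\infty$ of the average over a block.
\item[iii)] We have $U(0)=(K+o(1))\,Q(d/\sigma)$ and $2\sigma^2\log U(0)\to-d^2$.
\end{itemize}
\end{thm}

The constant $K$ is positive exactly when the infimum defining $d$ is attained. Parts i) and ii) determine the error probability within a factor $1+o(1)$ in either case.

\begin{thm}\label{thm:2}
Suppose that $S$ is bounded and $d>0$. Consider the $m$-truncated MLM detector in either of the following situations, where $\alpha>0$ and $p$ is a sufficiently large constant depending on the channel:
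\begin{itemize}
\item[(a)] $\sum_{|k|\ge j}r_k^2=O(j^{-\alpha})$, the boundary symbols are zero, and $\sigma^{-p}\le m\le\exp(\sigma^{-1/p})$;
\item[(b)] $\sum_{|k|\ge j}|r_k|=O(j^{-\alpha})$, the boundary symbols are arbitrary numbers in $[-1,1]$, and $m\ge\sigma^{-p}$.
\end{itemize}
Then the following hold as $\sigma\to0$.
\begin{itemize}
\item[i)] For fixed $\mathbf{t}$, uniformly for $x_1,\dots,x_k$ in a compact subset of $(-d^2/3,\,d^2)$,
\[
\Pr\{Y_{t_i}-X_{t_i}\le x_i\text{ for all }i\}=U_{\mathbf{t}}(\min_ix_i)+o\big(U(\max_ix_i)\big).
\]
In particular, $\Pr\{Y_t-X_t\le x\}=(1+o(1))U(x)$.
\item[ii)] $Y_t-X_t$ converges in probability to
$D_t=\inf\{\|\ve\|^2:\ \ve\text{ compatible},\ e_t\ne0\}$.
\end{itemize}
\end{thm}

Part ii) describes the bulk of the distribution, which lies in $[d^2,r_0]$. Part i) describes the tail below the bulk. Near the decision threshold the shape of this tail does not depend on the channel.

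\begin{cor}\label{cor:1}
Under the assumptions of Theorem~\ref{thm:2}, the error probability $P_b=\Pr\{B_t\ne A_t\}$ equals $(1+o(1))U(0)$, and is therefore asymptotically optimal. For each fixed $\gamma>0$,
\begin{align*}
\Pr\{B_t\ne A_t,\ R_t\ge\gamma\}&=(e^{-\gamma/2}+o(1))P_b,\\
\Pr\{B_t=A_t,\ R_t\le\gamma\}&=(e^{\gamma/2}-1+o(1))P_b .
\end{align*}
\end{cor}

\begin{proof}
Apply part i) with $x=0$ and $x=\pm\sigma^2\gamma/2$. The terms of $U(\pm\sigma^2\gamma/2)$ are $e^{\pm\gamma/2}+o(1)$ times those of $U(0)$, uniformly for $\|\ve\|^2\in[d^2,3d^2/2]$.
\end{proof}

It follows that, among decisions with $R_t\in[\gamma_1,\gamma_2]$, the odds of being correct tend to $e^{(\gamma_1+\gamma_2)/2}$. In this sense MLM reliabilities become true log-likelihood ratios, with no scaling factor.

\section{Proofs of the Theorems and Some Comments}

\subsection{Counting patterns and comparing events}

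Put $\rho=\beta^{-30}$ and $\eta=\beta^{-8}$. Let $\Lambda=\{k:|r_k|\ge\rho\}$, so that $0\in\Lambda$ and $|\Lambda|\le\beta^{60}$. Two positions are \emph{adjacent} if their difference lies in $\Lambda$. The \emph{clusters} of a pattern are its restrictions to the connected components of its set of spikes. Let $\F$ be obtained from $\R$ by setting the entries between adjacent positions to zero. Its entries are smaller than $\rho$ in magnitude, and its norm is at most $1+|\Lambda|$.

A pattern $\vu$ is \emph{anchored} in a set $T$ if every cluster of $\vu$ has a spike in $T$, and every spike $t$ with $|(\F\vu)_t|\ge\eta$ lies in $T$. The next lemma extends Proposition~\ref{pro:key} to anchored patterns. It is proved in the Appendix.

\begin{lem}\label{lem:anchor}
For large $\beta$ and every finite $T$,
\[
\sum_{\vu\text{ anchored in }T}\exp\{-w(\vu)/5-2\sqrt\beta\,\|\vu\|^2\}\le\exp\{3|T|\beta^{-\log\beta}\}.
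\]
\end{lem}

\begin{lem}\label{lem:conv}
The sum $C_0=\sum_{\ve\in\cE_0}2^{-w(\ve)/2}$ is finite.
\end{lem}

\begin{proof}
Lemma~\ref{lem:anchor} is deterministic, so we may choose its parameter. Take $\beta=\max(w,\beta_0)$ for a large constant $\beta_0$. A pattern of weight $w$ with two or more clusters has energy at least $2d^2-\rho w^2>3d^2/2$. So every member of $\cE_0$ of weight $w$ is a single cluster, and it is anchored in $\{0\}$ because $\rho w<\eta$. Hence there are at most $\exp\{w/5+O(\sqrt w)\}$ such members. This suffices, since $\frac15<\frac12\log2$.
\end{proof}

Let $\cG_\ve(x)$ be the event that $\ve$ is compatible and $g(\ve)\ge-x$. Then $U(x)=\sum_{\ve\in\cE_0}\Pr\{\cG_\ve(x)\}$. The Chernoff bound with parameter $2\beta$ gives
\begin{equation}\label{eq:one}
\Pr\{\cG_\ve(x)\}\le2^{-w(\ve)}\exp\{2\beta x-\beta\|\ve\|^2\}.
\end{equation}
Applied to $g(\ve)+g(\vu)$ with parameter $4\beta/3$, it gives
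\begin{equation}\label{eq:two}
\Pr\{g(\ve)\ge-x,\ g(\vu)\ge0\}\le\exp\Big\{\tfrac43\beta x-\tfrac49\beta\big(\|\ve\|^2+\|\vu\|^2+\|\ve-\vu\|^2\big)\Big\}.
\end{equation}
Two patterns $\ve,\vu$ are both compatible with probability at most $2^{-(w(\ve)+w(\vu))/2}$. If they are distinct and this probability is positive, then $\ve-\vu$ is a nonzero pattern, and so $\|\ve-\vu\|\ge d$.

Call a family $\mathcal{F}$ of patterns, possibly depending on $\beta$, \emph{tame} if
\[
\sum_{\vu\in\mathcal{F}}\exp\{-w(\vu)/5-2\sqrt\beta\,\|\vu\|^2\}\le3 .
\]

\begin{lem}\label{lem:gauss}
Let $\mathcal{F}$ be tame, and put $I(x)=(d^2-x)^2/d^2$. Uniformly for $x$ in a compact subset of $(-d^2/3,d^2)$,
\begin{equation}\label{eq:U}
\log U(x)=-\beta I(x)+o(\beta),\qquad U(x+O(\beta^{-2}))=(1+o(1))U(x),
\end{equation}
and each of the following sums is $o(U(x))$:
\begin{align}
&\sum_{\vu\in\mathcal{F}:\ \|\vu\|^2>3d^2/2}\Pr\{\cG_\vu(x)\},\label{eq:s1}\\
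&\sum_{\ve\in\cE_0}\ \sum_{\vu\in\mathcal{F}\setminus\{\mathbf{0},\ve\}}\Pr\{\cG_\ve(x)\cap\cG_\vu(0)\},\label{eq:s2}\\
&\sum_{\ve\in\cE_s}\ \sum_{\vf\in\cE_t\setminus\{\ve\}}\Pr\{\cG_\ve(x)\cap\cG_\vf(x)\}\qquad(\text{any }s,t).\label{eq:s3}
\end{align}
\end{lem}

\begin{proof}
For $a\ge d^2$ and $|x|\le d^2$ we have
\begin{equation}\label{eq:mono}
\frac{(a-x)^2}{a}-I(x)=(a-d^2)\Big(1-\frac{x^2}{ad^2}\Big)\ge\frac{(a-d^2)^2}{a}.
\end{equation}
Hence $U(x)\le C_0e^{-\beta I(x)}$. A single term with $\|\ve\|$ arbitrarily close to $d$ gives the matching lower bound on $\log U(x)$. The logarithmic derivative in $x$ of each term of $U(x)$ is $O(\beta)$, uniformly. This proves (\ref{eq:U}).

For $a>3d^2/2$ the right side of (\ref{eq:mono}) is at least $a/9$. So the sum (\ref{eq:s1}) is at most $3\exp\{-\beta I(x)-(\beta/9-2\sqrt\beta)d^2\}$.

By (\ref{eq:two}), the sum (\ref{eq:s2}) is at most $3C_0\exp\{-\frac43\beta(d^2-x)+2\sqrt\beta\,d^2\}$. We have $\frac43(d^2-x)>I(x)$ throughout $(-d^2/3,d^2)$.

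In a nonzero term of (\ref{eq:s3}), the correlation coefficient of $\mathbf{N}^T\ve$ and $\mathbf{N}^T\vf$ is
\[
1-\frac{\|\ve-\vf\|^2-(\|\ve\|-\|\vf\|)^2}{2\|\ve\|\|\vf\|}\le1-\frac{1-(\sqrt{3/2}-1)^2}{3}<0.7 .
\]
After normalization, both variables must be at least $\sqrt{2\beta I(x)}$, by (\ref{eq:mono}). Their sum has variance at most $3.4$. Hence (\ref{eq:s3}) is at most $C_0^2\exp\{-\frac{20}{17}\beta I(x)\}$.
\end{proof}

Part iii) of Theorem~\ref{thm:1} follows from Lemma~\ref{lem:conv}, dominated convergence and (\ref{eq:U}). We also note that $e^{-2\beta}=o(U(x))$, because $d^2\le r_0\le1$.

\subsection{Proof of Theorem \ref{thm:1}}

\begin{proof}[Proof of part ii)]
We refine Forney's side-information argument~\cite{ForneyLB}. Let $\cE'\subset\cE_0$ be finite and closed under negation. Reveal all symbols outside a finite interval containing its spikes. The posterior probability of the input $\mathbf{A}-2\ve$ is then proportional to $e^{4\beta g(\ve)}$.

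Call two inputs \emph{neighbors} if half their difference lies in $\cE'$. Given the observation, call them \emph{partners} if each is the unique most probable neighbor of the other. Partners form disjoint pairs and disagree at time $0$. Any decision is therefore wrong for one member of each pair. So the error probability is at least the probability that $\mathbf{A}$ has a partner more probable than itself.

Suppose that $\cG_\ve(0)$ occurs for some $\ve\in\cE'$, but $\mathbf{A}-2\ve$ is not the partner of $\mathbf{A}$. Then one of these two inputs has another neighbor $\mathbf{A}-2\vf$ with $g(\vf)\ge0$. Here $\vf\notin\{\mathbf{0},\ve\}$ is compatible, and $\vf=\ve'$ or $\vf=\ve+\ve'$ for some $\ve'\in\cE'$. The spikes of $\ve$ and $\vf$ together include those of $\ve'$, so both are compatible with probability at most $2^{-(w(\ve)+w(\ve'))/2}$. By (\ref{eq:two}), the error probability is at least
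\[
\sum_{\ve\in\cE'}\Pr\{\cG_\ve(0)\}-2C_0^2e^{-4\beta d^2/3}.
\]
In a block, this bound holds at all positions but a number that is independent of $n$. Let $n\to\infty$, and then let $\cE'$ increase to $\cE_0$. The subtracted term is $o(U(0))$ by (\ref{eq:U}).
\end{proof}

The difficulty in part i) is that a long block contains many errors. When $\sum_k|r_k|=\infty$, distant errors could together cancel the energy of a cluster. We show that the clusters affected in this way can be located from a short record. The sampling step is Maurey's empirical method~\cite{Pisier}, and the iteration is in the style of the container method~\cite{KW}.

\begin{lem}\label{lem:split}
For large $\beta$ and all $1\le w\le n$, there is a family $\mathcal{T}_w$ of sets, each of size at most $\beta^{200}w$, with
\[
\log|\mathcal{T}_w|\le3w\beta^{-2}\log(\beta^{19}n/w)
\]
and the following property. Every pattern $\ve$ of weight $w$ in $[1,n]$ can be written as $\ve=\vb+\sum\vc$, where:
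\begin{itemize}
\item the $\vc$ are distinct clusters of $\ve$, each of weight at most $\beta^2$;
\item $\sum_\vc|\langle\vc,\ve-\vc\rangle|\le3\eta w$ and $|\langle\vb,\ve-\vb\rangle|\le3\eta w$;
\item $\vb$ is anchored in a member of $\mathcal{T}_w$, and $\vb=\mathbf{0}$ if $w\le\beta^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Sigma$ be the set of spikes of $\ve$. Start with a set $T$ consisting of one spike from each cluster of weight above $\beta^2$.

Suppose that some pattern $\vy$ supported in $\Sigma$ satisfies $|(\F\vy)_t|\ge\eta$ at $\eta^2w$ or more points $t\in\Sigma\setminus T$. Form $\tilde\vy$ by keeping each spike of $\vy$ independently with probability $q=\eta^2\beta^{-2}/100$. At each such $t$, the variable $\xi=(\F\tilde\vy)_t$ has a mean $\mu$ with $|\mu|\ge q\eta\ge\rho$. Moreover $\xi-\mu$ is a sum of independent centered terms bounded by $\rho$. If $s^2$ is its variance, then
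\[
\E\xi^4\le8(\mu^4+3s^4+\rho^2s^2)\le24(\E\xi^2)^2 .
\]
The Paley--Zygmund inequality gives $\Pr\{|\xi|\ge q\eta/2\}\ge\frac9{16}\cdot\frac1{24}>\frac1{50}$.

Let $M$ be the number of points of $\Sigma\setminus T$ in the set
\begin{equation}\label{eq:level}
\{t\in\mathbb{Z}:\ |(\F\tilde\vy)_t|\ge q\eta/2\}.
\end{equation}
Then $\E M\ge\eta^2w/50$, while $\beta^2\E w(\tilde\vy)\le\eta^2w/100$. Fix an outcome with
\[
M\ge\eta^2w/100+\beta^2w(\tilde\vy),
\]
and add the set (\ref{eq:level}) to $T$. Repeat this step for as long as possible. The values of $M$ add up to at most $w$. So there are at most $100\eta^{-2}$ rounds, and the samples have total weight at most $w\beta^{-2}$.

Let $\vb$ be the sum of the clusters that meet $T$, and let $\vc$ range over the others. Fewer than $\eta^2w$ spikes of $\vb$ outside $T$ have $|(\F\vb)_t|\ge\eta$. Add them to $T$. This does not change $\vb$, which is now anchored in $T$. If $w\le\beta^2$, then $\rho w<\eta$, so $T$ stays empty and $\vb=\mathbf{0}$.

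The set $T$ is determined by a record of at most $3w\beta^{-2}$ labeled positions in $[1,n]$. A label either says that the position was added directly, or gives a round and a sign. There are at most $\beta^{17}$ labels. The estimate $\sum_{i\le k}\binom Ni\le(eN/k)^k$ now gives the bound on $|\mathcal{T}_w|$. The set (\ref{eq:level}) has at most $4(1+|\Lambda|)^2w(\tilde\vy)/(q\eta)^2$ points, so $|T|\le\beta^{200}w$.

It remains to bound the interactions. Let $\boldsymbol{\Gamma}$ be the restriction of $\R$ to $\Sigma$, with the entries inside each cluster set to zero. It is the difference of two matrices lying between $0$ and $\mathbf{I}$, so its norm is at most $1$. Take $\vy=\ve$ or $\vy=\vb$. At a spike $t$ of a cluster $\vc$ we have $|(\boldsymbol{\Gamma}\vy)_t-(\F\vy)_t|\le\rho\beta^2\le\eta$. These spikes lie outside $T$, so $|(\boldsymbol{\Gamma}\vy)_t|\le2\eta$ with fewer than $\eta^2w$ exceptions. By Cauchy--Schwarz, the exceptions contribute at most $\eta\sqrt w\,|\boldsymbol{\Gamma}\vy|\le\eta w$ in total. The sum of $|(\boldsymbol{\Gamma}\vy)_t|$ over the spikes of all the $\vc$ is thus at most $3\eta w$. The two choices of $\vy$ give the two required bounds.
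\end{proof}

\begin{proof}[Proof of part i)]
Let $\ve$ be the error pattern of the detector. It maximizes $g$ over the compatible patterns in $[1,n]$. Put $w=w(\ve)$, and split $\ve$ by Lemma~\ref{lem:split} when $w\ge1$. If $\vu$ is any sum of clusters of $\ve$, then $g(\ve)\ge g(\ve-\vu)$, which says that
\begin{equation}\label{eq:opt}
g(\vu)\ge2\langle\vu,\ve-\vu\rangle .
\end{equation}

\emph{The clusters $\vc$.} At most $3\eta\beta^2w$ of them have $|\langle\vc,\ve-\vc\rangle|>\beta^{-2}$, and these have total weight at most $3\beta^{-4}w$. For each of the others, $\cG_\vc(2\beta^{-2})$ occurs by (\ref{eq:opt}). Single clusters of weight at most $\beta^2$ with a spike at $0$ are anchored in $\{0\}$, so they form a tame family by Lemma~\ref{lem:anchor}. By stationarity, (\ref{eq:U}) and (\ref{eq:s1}),
\begin{equation}\label{eq:free}
\E\sum_\vc w(\vc)\le(1+o(1))\,nU(0)+3\beta^{-4}\,\E w .
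\end{equation}

\emph{The remainder $\vb$.} By (\ref{eq:opt}), $g(\vb)\ge-6\eta w$. Fix an integer $j\in(\beta^2,n]$ and a set $T\in\mathcal{T}_j$. By (\ref{eq:one}) and Lemma~\ref{lem:anchor}, the probability that $\cG_\vu(6\eta j)$ occurs for some $\vu$ anchored in $T$ with $w(\vu)\ge\phi$ is at most
\[
\exp\{12\beta\eta j+3\beta^{200-\log\beta}j-\phi/3\}\le\exp\{j/\sqrt\beta-\phi/3\}.
\]
Here we used $\log2-\frac15>\frac13$. Choose
\[
\phi(j)=9j\beta^{-2}\log(\beta^{19}n/j)+6j/\sqrt\beta,\qquad\phi(0)=0 .
\]
A union bound over $\mathcal{T}_j$ gives $\Pr\{w=j,\ w(\vb)\ge\phi(j)\}\le e^{-j/\sqrt\beta}$. Since $j\log(n/j)\le2\beta j+ne^{-2\beta}$, we obtain
\begin{equation}\label{eq:bound}
\E w(\vb)\le\E\phi(w)+\sum_{j>\beta^2}je^{-j/\sqrt\beta}\le O(\beta^{-1/2})\,\E w+2ne^{-2\beta}.
\end{equation}

Adding (\ref{eq:free}) and (\ref{eq:bound}) gives $\E w\le(1+o(1))\,nU(0)+o(1)\,\E w$, where neither error term depends on $n$. As $P_n=\E w/n$, part i) follows.
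\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

We may assume $\alpha\le1$. In both situations $r_k=O(|k|^{-\alpha/2})$. Put
\[
v=\lceil\beta^{5/\alpha}\rceil,\qquad L=\lceil(\beta^3v^2)^{2/\alpha}\rceil,\qquad\cJ=[-3vL,3vL].
\]
Two patterns of weight below $v$, whose supports are more than $L$ apart, then have inner product $O(\beta^{-3})$. Call a pattern \emph{short} if it has weight below $v$ and is supported in $[-vL,vL]$. Every $\ve\in\cE_0$ of weight below $v$ is short, because a gap longer than $L$ would give $\|\ve\|^2\ge2d^2-O(\beta^{-3})$.

By Proposition~\ref{pro:key} with $\theta=\sqrt\beta$, the patterns supported in $\cJ$ form a tame family. Let $X^*$ and $Y^*$ be the maxima of $g$ over its compatible members with $e_0\ne0$ and with $e_0=0$, respectively. We first reduce the detector to these local quantities.

\begin{lem}\label{lem:local}
Outside an event of probability $O(e^{-2\beta})$,
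\begin{equation}\label{eq:sandwich}
g(\vu)-Y^*-2\beta^{-2}\le X_0-Y_0\le X^*+\beta^{-2}
\end{equation}
for every short compatible pattern $\vu$ with $u_0\ne0$.
\end{lem}

\begin{proof}
Put $m_0=m$ in situation (a), and $m_0=4vL$ in situation (b). Let $\cI_0=[-m_0,m_0]$. For $p$ large enough, $4vL\le m_0\le m$ and $|\cI_0|e^{-\beta^{\kappa/2}}\le1$.

Describe a candidate by its error pattern $\ve$ inside $\cI_0$ and its symbols $\mathbf{z}$ outside $\cI_0$. By (\ref{eq:gain}), its gain has the form
\[
G(\ve,\mathbf{z})=g(\ve)-\boldsymbol{\psi}^T\ve+G(\mathbf{0},\mathbf{z}),\qquad\psi_s=\sum_{k\notin\cI_0}r_{s-k}(A_k-z_k).
\]
We require three things.
\begin{enumerate}
\item For all $\mathbf{z}$ and all $s\in\cI_0$, we have $|\psi_s|\le\beta(m_0+1-|s|)^{-\alpha/2}$. In situation (b) this always holds. In situation (a) there is only $\mathbf{z}=\mathbf{0}$, and Hoeffding's inequality bounds the probability of failure by $2|\cI_0|e^{-c\beta^2}$ for some $c>0$.
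\item We have $|N_0|\le\beta/2$. This fails with probability at most $2e^{-\beta^3/4}$.
\item No compatible $\ve$ in $\cI_0$ with $w(\ve)\ge v$ has $g(\ve)\ge-5\beta w(\ve)^{1-\alpha/2}$. For $w\ge v$ we have $10\beta^2w^{1-\alpha/2}\le w/10$. So (\ref{eq:one}) and Proposition~\ref{pro:key}, with $\theta=\sqrt\beta$, bound the probability of failure by $e^{1-v/3}$.
\end{enumerate}
Assume all three. The first gives $|\boldsymbol{\psi}^T\ve|\le4\beta w(\ve)^{1-\alpha/2}$.

Let $(\ve^X,\mathbf{z}^X)$ and $(\ve^Y,\mathbf{z}^Y)$ attain $X_0$ and $Y_0$. Keeping $\mathbf{z}$ fixed, compare $\ve^X$ with a single error at time $0$, and compare $\ve^Y$ with $\mathbf{0}$. In both cases $g(\ve)-\boldsymbol{\psi}^T\ve\ge-\beta$. By the third requirement, both patterns have weight below $v$.

Hence for some $j$ with $v\le j<3v$, neither pattern has a spike in $\{s:jL<|s|\le(j+1)L\}$. Split them at this gap into inner and outer parts, $\ve^X=\vu^X+\vf^X$ and $\ve^Y=\vu^Y+\vf^Y$. Let $(\vf,\mathbf{z})$ be either outer part, and let $\vu$ be a compatible pattern in $[-jL,jL]$ of weight below $v$. Then
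\[
|G(\vu+\vf,\mathbf{z})-G(\vf,\mathbf{z})-g(\vu)|=|2\langle\vu,\vf\rangle+\boldsymbol{\psi}^T\vu|\le O(\beta^{-3})+v\beta L^{-\alpha/2}\le\beta^{-2}.
\]
Since $G(\vf^X,\mathbf{z}^X)\le Y_0$, we get $X_0\le Y_0+g(\vu^X)+\beta^{-2}$, which gives the upper bound. For the lower bound,
\[
X_0\ge G(\vu+\vf^Y,\mathbf{z}^Y)\ge Y_0+g(\vu)-g(\vu^Y)-2\beta^{-2},
\]
and $g(\vu^Y)\le Y^*$.
\end{proof}

\begin{proof}[Proof of part i)]
Let $\mathcal{H}_t(x)=\bigcup_{\ve\in\cE_t}\cG_\ve(x)$. We claim that this event differs from $\{Y_t-X_t\le x\}$ by an event of probability $o(U(x))$. It suffices to take $t=0$ and to assume (\ref{eq:sandwich}).

If $Y_0-X_0\le x$, then $\cG_\vu(x+\beta^{-2})$ occurs for some $\vu$ in $\cJ$ with $u_0\ne0$. The patterns outside $\cE_0$ contribute $o(U(x))$, by (\ref{eq:U}) and (\ref{eq:s1}). Those in $\cE_0$ contribute at most $U(x+\beta^{-2})-U(x)=o(U(x))$ outside $\mathcal{H}_0(x)$.

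Conversely, suppose that $\cG_\ve(x)$ occurs for some $\ve\in\cE_0$, while $Y_0-X_0>x$. By (\ref{eq:sandwich}), one of three things happens:
\begin{itemize}
\item $w(\ve)\ge v$, which has total probability at most $C_02^{-v/2}$;
\item $g(\ve)<-x+2\beta^{-2}$, which has total probability at most $U(x)-U(x-2\beta^{-2})$;
\item $Y^*>0$, which has total probability at most the sum (\ref{eq:s2}).
\end{itemize}
Each is $o(U(x))$, and the claim follows.

Let $x_-=\min_ix_i$ and $x_+=\max_ix_i$. By the claim, the probability in part i) is $\Pr\{\bigcap_i\mathcal{H}_{t_i}(x_i)\}+o(U(x_+))$. By (\ref{eq:s3}), we may discard the outcomes in which $\cG_\ve(x_+)$ occurs for two different members of $\bigcup_i\cE_{t_i}$. On the remaining outcomes,
\[
\bigcap_i\mathcal{H}_{t_i}(x_i)=\bigcup_{\ve\in\cE_{t_1}\cap\dots\cap\cE_{t_k}}\cG_\ve(x_-).
\]
By Bonferroni's inequalities and (\ref{eq:s3}), this union has probability $U_{\mathbf{t}}(x_-)+o(U(x_+))$.
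\end{proof}

\begin{proof}[Proof of part ii)]
Fix $\delta\in(0,1)$. By tameness, the probability that some nonzero compatible $\vu$ in $\cJ$ has $\mathbf{N}^T\vu\ge\delta\|\vu\|^2$ is at most $3\exp\{-(\delta^2\beta-2\sqrt\beta)d^2\}$, which tends to zero. Outside this event, $Y^*=0$ and $X^*\le-(1-\delta)D_0$.

There is also a finite family of patterns with a spike at $0$, independent of $\sigma$, that with probability at least $1-\delta$ contains a compatible $\vu$ with $\|\vu\|^2\le D_0+\delta$. Its members are short for large $\beta$, and each satisfies $g(\vu)\to-\|\vu\|^2$ in probability. By (\ref{eq:sandwich}),
\[
(1-\delta)D_0-\delta\le Y_0-X_0\le D_0+2\delta
\]
with probability at least $1-\delta-o(1)$. Since $D_0\le1$ and $\delta$ is arbitrary, the result follows.
\end{proof}

\subsection{Other comments}\label{ss:comments}

The classical union bounds cannot give Theorem~\ref{thm:1}. The bound of~\cite{Verdu} sums over the patterns that cannot be split into two parts with nonnegative inner product. For each $k\ne0$ with $r_k\ne0$, there is such a pattern with spikes at $0$ and $k$ only, and it contributes at least $\frac14Q(\sqrt{2r_0}/\sigma)$. The bound is therefore infinite whenever infinitely many $r_k$ are nonzero.

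The assumption $d>0$ is mild. Borwein and Erd\'elyi~\cite{BE} proved that, on any fixed arc of the unit circle, the $L^1$ norms of all nonzero polynomials with coefficients in $\{-1,0,1\}$ are bounded away from zero. So $d>0$ whenever $S$ has a positive lower bound on some interval. If $d=0$, then the lower bounds $2^{-w(\ve)}Q(\|\ve\|/\sigma)$ of~\cite{ForneyLB} force the error exponent to be zero. The minimum distance thus gives the correct long-block exponent for every bounded spectrum.

\section{Examples}

\subsection{Faster-than-Nyquist signaling}

Unit-energy sinc pulses sent at a fraction $\tau\in(0,1]$ of the Nyquist spacing give
\[
r_k=\frac{\sin\pi\tau k}{\pi\tau k}.
\]
Before normalization, $S$ equals $1/\tau$ on $[-\pi\tau,\pi\tau]$ and vanishes elsewhere. Thus $d>0$ and $\sum_{|k|\ge j}r_k^2=O(1/j)$. Theorem~\ref{thm:1} and situation (a) of Theorem~\ref{thm:2} apply for every $\tau$. Mazo and Landau~\cite{MazoLandau} proved that $d=1$ for $0.802\ldots\le\tau\le1$.

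\begin{cor}
For $0.803\le\tau\le1$, the long-block error probability of the untruncated MLM detector is $(K+o(1))Q(1/\sigma)$ with $1\le K<\infty$. The same holds for the truncated detector of situation (a). For all but countably many such $\tau$ we have $K=1$, so the error probability is asymptotically that of signaling without ISI.
\end{cor}

\begin{proof}
The two patterns of weight one contribute $1$ to $K$. For a pattern of weight $w\ge2$, the energy $\|\ve\|^2$ is an entire function of $\tau$ that equals $w$ at $\tau=1$. It therefore equals $1$ at only finitely many points of the interval. There are countably many patterns.
\end{proof}

\subsection{Stable rational filters}

For a nonzero stable rational filter, $r_k$ decays exponentially and $S$ is continuous. Theorem~\ref{thm:1} and situation (b) of Theorem~\ref{thm:2} apply, whatever the spectral nulls. The all-ones boundary of~\cite{LK} is allowed.

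As a check, take the dicode channel $h_0=1$, $h_1=-1$. Every energy is an even integer, and $\cE_t$ consists of the constant-sign runs through $t$, each of energy $2$. Hence
\[
U(x)=4\,Q\!\left(\frac{2-x}{\sigma\sqrt2}\right),\qquad U_{(t,t+j)}(x)=2^{-j}U(x)\quad(j\ge0).
\]
At $x=0$ we recover the classical estimate $4Q(\sqrt2/\sigma)$. Given an error at time $t$, the probability of an error at time $t+j$ tends to $2^{-j}$.

\section{Conclusion}

For binary signaling in white Gaussian noise, we determined the high-SNR error probability of the untruncated MLM detector on every channel with a bounded spectrum and positive minimum distance, and showed it to be asymptotically optimal. Under the tail and window conditions of Theorem~\ref{thm:2}, the same series describes the joint lower tail of the reliabilities of the truncated detector.

When the autocorrelation is not absolutely summable, we have not obtained the reliability distribution for windows longer than $\exp(\sigma^{-1/p})$. Correlated noise, unbounded spectra and recursive convolutional codes are also not treated here.

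\appendix[Proof of Lemma \ref{lem:anchor}]

We give each anchored pattern a short description that determines a small set containing its spikes, and then apply Proposition~\ref{pro:key}. Put $\lambda=\lceil\log\beta\rceil$, $J=\lambda^{12}$ and $\epsilon=e^{-\lambda^2}$. An adjacency between $s$ and $t$ is \emph{strong} if $|r_{s-t}|\ge\lambda^{-5}$, and \emph{weak} otherwise. There are at most $\lambda^{10}$ strong differences.

\emph{Step 1: a forest with few weak edges.} Let $\vu\ne\mathbf{0}$ be anchored in $T$, with weight $w$. Its \emph{pieces} are the components of its spikes under strong adjacency. A piece is \emph{large} if it has at least $\lambda^2$ spikes. A spike $t$ is \emph{crowded} if it is adjacent to at least $\lambda^2$ spikes, and \emph{hot} if $|(\R\vu)_t|\ge\lambda^{-3}$. Since $|\R\vu|^2\le\|\vu\|^2$, there are at most $\lambda^6\|\vu\|^2$ hot spikes.

Let $\vf$ be the restriction of $\vu$ to a piece that is not large and does not meet $T$. As $\|\vf\|^2\ge d^2$, it has a spike $t$ with $|(\R\vf)_t|\ge d^2\lambda^{-2}$. If $t$ is not crowded, the adjacent spikes of other pieces contribute at most $\lambda^{-3}$ to $(\R\vu)_t$. The non-adjacent spikes of other pieces contribute $(\F\vu)_t-(\F\vf)_t$, which is at most $\eta+\rho\lambda^2$ in magnitude. Then $t$ is hot. So every such piece contains a crowded spike or a hot spike.

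Choose a maximal set of crowded spikes whose sets of adjacent spikes are disjoint, and call them \emph{hubs}. There are at most $w/\lambda^2$ hubs, and every crowded spike is within two steps of one. \emph{Mark} the pieces that are large, or contain a hub or a hot spike. Their number $M$ satisfies
\[
M\le2w\lambda^{-2}+\lambda^6\|\vu\|^2 .
\]

In the adjacency graph on the spikes, contract each piece to a vertex, and merge all pieces that meet $T$ into one root. The resulting graph is connected, because $\vu$ is anchored. Every vertex is within distance two of the root or of a marked vertex.

Starting from the root, grow a connected subgraph by repeatedly adding a shortest path to the nearest marked vertex outside it. Each path has at most five edges. Indeed, on a longer path, the vertex at distance three from the subgraph would lie within distance two of a marked vertex outside the subgraph, and that vertex would be nearer. So at most $5M$ edges are used.

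Undo the contraction, keep the strong edges inside the pieces of this subgraph, and take a spanning tree of each component. We obtain a forest on spikes of $\vu$ with at most $5M$ weak edges. Each tree has a root in $T$, and every spike of $\vu$ is within $\lambda^2+2$ steps of the forest.

\emph{Step 2: the description.} Traverse each tree from its root by a walk that uses every edge twice. Cut each walk into segments of $J$ steps, and discard an incomplete last segment. There are $\nu\le2w/J$ segments, containing at most $10M$ weak steps in all.

The \emph{code} of a segment consists of the multiplicity of each strong difference among its steps, together with the list of its weak steps. The code determines the displacement along the segment. The \emph{description} of $\vu$ assigns to each $t\in T$ the sequence of codes of the walk rooted at $t$, which may be empty. The zero pattern receives the empty description.

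A description determines the endpoints of all its segments. Every spike of $\vu$ is within $2J$ steps of $T$ or of one of these endpoints. So all patterns with a given description are supported in one set of size at most $(|T|+\nu)|\Lambda|^{2J}$. Note that $|\Lambda|^{2J}e^{-\beta^{\kappa/2}}\le\epsilon$ for large $\beta$. Proposition~\ref{pro:key} with $\theta=\sqrt\beta$ therefore gives
\begin{equation}\label{eq:given}
\sum_{\vu\text{ with this description}}\exp\{-w(\vu)/10-\sqrt\beta\,\|\vu\|^2\}\le e^{\epsilon|T|+\nu}.
\end{equation}

\emph{Step 3: summing over descriptions.} Give a code with $j$ weak steps the mass $\epsilon(J+1)^{-\lambda^{10}-1}|\Lambda|^{-j}$. The total mass of all codes is at most $\epsilon$. Let the mass $\mu$ of a description be the product of the masses of its codes. The total mass of all descriptions is then at most $(1-\epsilon)^{-|T|}\le e^{2\epsilon|T|}$.

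Since $\log|\Lambda|\le60\lambda$, the description of $\vu$ satisfies
\[
\log(1/\mu)\le\nu\lambda^{11}+600\lambda M\le w/20+\sqrt\beta\,\|\vu\|^2 .
\]
Also $\nu\le w/20$. Hence
\[
\exp\{-w/5-2\sqrt\beta\,\|\vu\|^2\}\le\mu\,e^{-\nu}\exp\{-w/10-\sqrt\beta\,\|\vu\|^2\}.
\]
Sum over the patterns with a given description using (\ref{eq:given}), and then over all descriptions. The total is at most $e^{3\epsilon|T|}$, and $\epsilon\le\beta^{-\log\beta}$. \hfill$\square$

\end{document}
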